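# The Worst-Case Convergence Rate of the Alternate Minimization Gradient Method on Ill-Conditioned Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternate minimization (AM) gradient method of Dai and Yuan takes a minimal gradient step and a steepest descent (SD) step in turn. Its known convergence bound in general dimension is weaker than that of the SD method, and its authors asked for a proof that it is nevertheless the faster method. In this paper, we give such a proof, in the worst-case sense, for strictly convex quadratics. Let $\kappa>1$ be the condition number and let $c=(\kappa-1)/(\kappa+1)$. For every $\kappa$ and in every dimension, each odd step and the following even step reduce the energy norm of the error by a factor of at most $c^2/\sqrt{1+c^2-c^4}<c^2$. For $\kappa\ge64$, the worst-case R-linear factor in every dimension $n\ge3$ is shown to be exactly $c/\sqrt{2-c^2}$. In this range, a given Hessian attains that factor if and only if the midpoint of its extreme eigenvalues is also an eigenvalue. Thus, as $\kappa\to\infty$, the worst-case asymptotic rate of the AM method is twice that of the SD and Barzilai–Borwein methods.

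**Key words:** linear system, gradient method, alternate minimization, worst-case convergence rate, Chebyshev polynomial, invariant measure.

**Mathematics subject classification:** 65F10, 65K05, 90C20.

## 1. Introduction

Let $A\in R^{n\times n}$ be symmetric and positive definite, and let $b\in R^n$. We consider the problem

$$\min f(x)=\frac12x^TAx-b^Tx, \tag{1.1}$$

whose solution is $x^*=A^{-1}b$. Write $\|x\|_A=\sqrt{x^TAx}$, assume that the condition number $\kappa$ of $A$ is greater than 1, and denote

$$c=\frac{\kappa-1}{\kappa+1}. \tag{1.2}$$

Starting from $x_1$, a gradient method generates

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b. \tag{1.3}$$

If some $g_k$ vanishes, we let all later iterates equal $x^*$. The worst-case R-linear factor of the method on $A$ is

$$R(A)=\sup_{x_1}\ \limsup_{k\to\infty}\|x_k-x^*\|_A^{1/k}. \tag{1.4}$$

The steepest descent (SD) method [3] minimizes $f$ along the line, and the minimal gradient method minimizes the gradient norm. Both methods zigzag asymptotically, and both have $R(A)=c$ (see [1, 6, 8, 9]). The Barzilai–Borwein (BB) method [2] is usually much faster in practice. However, Yang and Yuan [11] recently proved that it also has $R(A)=c$.

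In 2003, Dai and Yuan [4] combined the first two rules into the alternate minimization (AM) gradient method,

$$\alpha_k=\begin{cases}\dfrac{g_k^TAg_k}{g_k^TA^2g_k},&k\text{ odd},\\[3mm]\dfrac{g_k^Tg_k}{g_k^TAg_k},&k\text{ even}.\end{cases} \tag{1.5}$$

They proved Q-superlinear convergence for $n=2$ and Q-linear convergence for all $n$. The sharper form of their general estimate ([4], Theorem 3.2 and (3.33)) gives

$$\|x_{2k+1}-x^*\|_A\le c^2\sqrt{1+c^2-c^4}\,\|x_{2k-1}-x^*\|_A. \tag{1.6}$$

This factor exceeds the factor $c^2$ of two SD steps, although the experiments in [4] clearly favour the AM method. Dai and Yuan therefore left open the problem of showing theoretically that the AM method is better than the SD method in any dimension. We know of no later estimate for the AM method in general dimension that goes below $c$ per step.

In this paper, we will settle this problem in the worst-case sense. For every $\kappa>1$ and every $n$, we prove that the square root in (1.6) can be moved to the denominator (see §3):

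$$\|x_{2k+1}-x^*\|_A\le\frac{c^2}{\sqrt{1+c^2-c^4}}\,\|x_{2k-1}-x^*\|_A. \tag{1.7}$$

Hence the AM method has $R(A)<c$ for every $A$. For $\kappa\ge64$, we then prove the sharp bound (see §4)

$$R(A)\le c_*:=\frac{c}{\sqrt{2-c^2}}=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}, \tag{1.8}$$

and we find all matrices in this range for which equality holds. The examples attaining $c_*$ exist for every $\kappa>1$ and $n\ge3$, and are constructed first (see §2). For large $\kappa$, the factors per iteration compare as follows, up to terms of order $\kappa^{-2}$.

| AM, bound (1.6) | SD and BB, exact | AM, bound (1.7) | AM, exact value (1.8) |
|---|---|---|---|
| $1-1/\kappa$ | $1-2/\kappa$ | $1-3/\kappa$ | $1-4/\kappa$ |

Several of our tools come from earlier work. The proof of (1.7) uses the classical connection between error norms and Gauss-type quadrature [7]. The description of a gradient method by probability measures is due to Akaike [1], and was developed further in [6, 9]. For (1.8), we follow the strategy that Yang and Yuan [11] used for the BB method. They pass to invariant measures, in the spirit of Sturman and Stark [10], and bound a weighted geometric mean of the multipliers at the two extreme eigenvalues. That bound gives the factor $c$. To go below it, we add an interior eigenvalue, chosen according to the invariant measure, and we use the alternation of the two stepsize rules to handle gaps in the spectrum. The last section discusses what remains open.

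## 2. Motivation and a slow cycle

Multiplying $A$ and $b$ by the same positive number does not change the iterates. So we assume throughout that the smallest and largest eigenvalues of $A$ are $1$ and $\kappa$. From now on, $R(A)$ refers to the AM method.

We write $\mu$ for the reciprocal of a stepsize with odd index, and $\nu$ for the reciprocal of a stepsize with even index. Both lie in $[1,\kappa]$. Since $g_{k+1}=(I-\alpha_kA)g_k$, two consecutive steps multiply the gradient by $p(A)$, where

$$p(\lambda)=\Big(1-\frac\lambda\mu\Big)\Big(1-\frac\lambda\nu\Big). \tag{2.1}$$

In two dimensions, an odd step followed by an even step always gives $p(\kappa)=\kappa\,p(1)$. The gradient is therefore driven towards an eigenvector, which is the source of the superlinear convergence found in [4]. A third eigenvalue, lying between the roots of $p$, can stop this drift.

**Theorem 2.1** *Suppose that $A$ has an eigenvalue $a\in(1,\kappa)$, and denote*

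$$\rho_a=\frac{(a-1)(\kappa-a)}{(a-1)(\kappa-a)+2\kappa}. \tag{2.2}$$

*Then there is a starting point $x_1\ne x^*$ for which the AM method satisfies*

$$\|x_{2k+1}-x^*\|_A=\rho_a^k\,\|x_1-x^*\|_A\quad\textit{for all }k\ge0. \tag{2.3}$$

**Proof** Let $(z_1,z_2,z_3)=(1,a,\kappa)$ and

$$p(\lambda)=\rho_a\left(1-\frac{2(\lambda-1)(\kappa-\lambda)}{(a-1)(\kappa-a)}\right).$$

Then $p(0)=1$, and the values of $p$ at $z_1,z_2,z_3$ are $\rho_a,-\rho_a,\rho_a$. Hence $p$ has the form (2.1) with $1<\nu<a<\mu<\kappa$. The numbers

$$(u_1,u_2,u_3)=(-\kappa-a,\ 1-\kappa,\ a+1)$$

satisfy

$$\sum_iu_iz_i=0,\qquad u_1-u_2+u_3=0. \tag{2.4}$$

Moreover, $w_i=u_i/(z_i-\mu)$ is positive for each $i$. Choose $x_1$ such that $g_1=\sum_i\sqrt{w_i}\,v_i$, where $v_i$ is a unit eigenvector for $z_i$.

The first relation in (2.4) reads $\sum_iw_iz_i(z_i-\mu)=0$, so $\alpha_1=1/\mu$. The second gives

$$\sum_iw_i\Big(1-\frac{z_i}\mu\Big)^2\Big(1-\frac{z_i}\nu\Big)=-\frac1\mu\sum_iu_ip(z_i)=0,$$

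so $\alpha_2=1/\nu$. Thus the squared components of $g_3=p(A)g_1$ are $\rho_a^2w_i$. The stepsizes depend only on the ratios of the squared components. Therefore the same two steps are repeated forever, and (2.3) follows. $\square$

Consequently, the superlinear result of [4] cannot hold for all starting points once $A$ has three distinct eigenvalues.

The factor $\rho_a$ is largest at $a=(\kappa+1)/2$, where it equals $c_*^2$. In this case $p$ is the Chebyshev polynomial of degree two for $[1,\kappa]$, normalized by $p(0)=1$, and the AM method reproduces Young's cycle of two stepsizes [12]. This suggests that $c_*$ is the true worst-case factor. The next two sections provide the upper bounds.

## 3. Two-step convergence rate analysis

The estimate (1.6) treats the two steps separately. We treat them together, by comparing the problem with its projection onto the plane in which both steps take place.

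**Theorem 3.1** *Let $\{x_k\}$ be generated by the AM method for problem (1.1), with any $n$, any $\kappa>1$ and any $x_1$. Then*

$$\|x_{2k+1}-x^*\|_A\le\frac{c^2}{\sqrt{1+c^2-c^4}}\,\|x_{2k-1}-x^*\|_A\quad\textit{for all }k\ge1. \tag{3.1}$$

**Proof** Write $g=g_{2k-1}$. If $g$ is zero or an eigenvector of $A$, then $x_{2k}=x^*$ and there is nothing to prove. Otherwise, let $B$ be the orthogonal compression of $A$ to the plane $\mathrm{Span}\{g,Ag\}$. Since $Bg=Ag$, the vector $g$ is not an eigenvector of $B$, and $g^TA^jg=g^TB^jg$ for $0\le j\le3$. Hence $B$ has eigenvalues $1\le\theta_1<\theta_2\le\kappa$, and there are $W_1,W_2>0$ such that

$$g^TF(A)g=W_1F(\theta_1)+W_2F(\theta_2) \tag{3.2}$$

for all polynomials $F$ of degree at most 3. The numbers $\mu=1/\alpha_{2k-1}$ and $\nu=1/\alpha_{2k}$ depend only on these moments. So they, and the polynomial (2.1), are the same for $A$ and for $B$.

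Define

$$E=g^TA^{-1}g=\|x_{2k-1}-x^*\|_A^2,\qquad E'=g^Tp(A)^2A^{-1}g=\|x_{2k+1}-x^*\|_A^2,$$

and

$$\hat E=\sum_i\frac{W_i}{\theta_i},\qquad r=\frac1{\hat E}\sum_i\frac{W_ip(\theta_i)^2}{\theta_i},\qquad Z=\frac E{\hat E}-1.$$

For any polynomial $F$ of degree at most 4, applying (3.2) to $(F(\lambda)-F(0))/\lambda$ gives

$$g^TF(A)A^{-1}g=\sum_i\frac{W_iF(\theta_i)}{\theta_i}+F(0)Z\hat E. \tag{3.3}$$

The choice $F=p^2$ yields

$$\frac{E'}E=\frac{r+Z}{1+Z}. \tag{3.4}$$

We will bound $r$ and $Z$ in terms of

$$\gamma=\Big(\frac{\theta_2-\theta_1}{\theta_2+\theta_1}\Big)^2,\qquad d=\frac{c^2}{1-c^2}=\frac{(\kappa-1)^2}{4\kappa},\qquad y=d-\frac\gamma{1-\gamma}.$$

Note that $0<\gamma\le c^2$, and so $y\ge0$.

Firstly, we bound $r$. Put $\chi=\theta_2/\theta_1$ and $s=W_2\theta_2/(W_1\theta_1)$. By (1.5) and (3.2),

$$\mu=\theta_1\frac{1+\chi s}{1+s},\qquad\nu=\frac{\theta_1\theta_2}\mu,\qquad p(\theta_2)=\chi\,p(\theta_1)=\frac{(\chi-1)^2s}{(1+s)(1+\chi s)}.$$

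It follows that

$$\begin{aligned}\frac{(\chi-1)^4}r&=\frac{(1+\chi s)^2(1+s)(\chi^2+s)}{s^2}\\&=\chi^2(s^2+s^{-2})+(\chi^4+2\chi^3+2\chi+1)+(\chi^4+\chi^2+2\chi)s+(2\chi^3+\chi^2+1)s^{-1}\\&\ge(\chi+1)^2(\chi^2+1)+2(\chi+1)\sqrt{\chi(\chi^2-\chi+2)(2\chi^2-\chi+1)},\end{aligned}$$

where the arithmetic-geometric mean inequality was used twice. Since $\gamma=(\chi-1)^2/(\chi+1)^2$, we have

$$\frac{\chi^2+1}{(\chi+1)^2}=\frac{1+\gamma}2,\qquad\frac\chi{(\chi+1)^2}=\frac{1-\gamma}4,\qquad\frac{(\chi^2-\chi+2)(2\chi^2-\chi+1)}{(\chi+1)^4}=\frac{1+3\gamma+4\gamma^2}4.$$

Dividing by $(\chi+1)^4$, we obtain

$$\frac{\gamma^2}r\ge\frac{1+\gamma+\sqrt{(1+\gamma)^2-4\gamma^3}}2\ge1+\gamma-\gamma^3.$$

The last step holds because $(1+\gamma)^2-4\gamma^3-(1+\gamma-2\gamma^3)^2=4\gamma^4(1-\gamma^2)\ge0$. Thus

$$r\le\bar r:=\frac{\gamma^2}{1+\gamma-\gamma^3}<1. \tag{3.5}$$

Secondly, we show that

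$$Z\le\bar Z:=\gamma(1-\gamma)y. \tag{3.6}$$

For real $t$, the polynomial $F(\lambda)=(\lambda-1)(\kappa-\lambda)(1-t\lambda)^2$ is nonnegative on $[1,\kappa]$, and $F(0)=-\kappa$. With $e_i=(\theta_i-1)(\kappa-\theta_i)$, the relation (3.3) therefore gives

$$\kappa Z\le\max_{i=1,2}\,e_i(1-t\theta_i)^2. \tag{3.7}$$

If $e_1e_2=0$, one of the choices $t=1/\theta_1$ and $t=1/\theta_2$ gives $Z\le0$, and (3.6) holds. Otherwise, choose $t$ such that $\sqrt{e_1}(1-t\theta_1)=\sqrt{e_2}(t\theta_2-1)$, and let $\sigma=\theta_1+\theta_2$. By (3.7) and the convexity of $e\mapsto e^{-1/2}$,

$$\kappa Z\le\frac{(\theta_2-\theta_1)^2}{(\theta_2e_1^{-1/2}+\theta_1e_2^{-1/2})^2}\le\gamma\,\frac{\theta_2e_1+\theta_1e_2}\sigma.$$

Using $\theta_1\theta_2=(1-\gamma)\sigma^2/4$, we find

$$\frac{\theta_2e_1+\theta_1e_2}\sigma=\frac{1-\gamma}4\,\sigma(2\kappa+2-\sigma)-\kappa\le\frac{1-\gamma}4(\kappa+1)^2-\kappa=\kappa(1-\gamma)y.$$

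This proves (3.6).

Finally, (3.4)–(3.6) give $E'/E\le(\bar r+\bar Z)/(1+\bar Z)$. The square of the factor in (3.1) equals $d^2/(d^2+3d+1)$. So it suffices to show that

$$D:=d^2(1-\bar r)-(3d+1)(\bar r+\bar Z)\ge0.$$

Substituting $d=y+\gamma/(1-\gamma)$ and collecting the powers of $y$, we get

$$(1+\gamma-\gamma^3)D=\frac{\gamma^4}{1-\gamma}+\gamma(1-2\gamma+\gamma^3+2\gamma^4)\,y+(1-\gamma)(1-\gamma-2\gamma^2+3\gamma^4)\,y^2. \tag{3.8}$$

On $(0,1)$, the convex function $1-2\gamma+\gamma^3+2\gamma^4$ lies above its tangent at $\gamma=1/2$, which is $3/8-\gamma/4>0$. In addition,

$$1-\gamma-2\gamma^2+3\gamma^4=3\Big(\gamma^2-\frac49\Big)^2+\frac23\Big(\gamma-\frac34\Big)^2+\frac7{216}>0.$$

Hence all the coefficients in (3.8) are positive. Since $y\ge0$, the proof is complete. $\square$

Theorem 3.1 shows that

$$R(A)\le c\,(1+c^2-c^4)^{-1/4}<c. \tag{3.9}$$

Thus, on every Hessian with $\kappa>1$, the worst-case factor of the AM method is strictly smaller than that of the SD, minimal gradient and BB methods.

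## 4. Asymptotic convergence rate analysis

In this section, we close the gap between Theorems 2.1 and 3.1 when $\kappa\ge64$. We now group the steps in the other order, so that an SD step is followed by a minimal gradient step.

Call a Borel probability measure $w$ on $[1,\kappa]$ *nondegenerate* if it is not a point mass. For such a measure, define

$$\nu=\int\lambda\,dw,\qquad\mu=\frac{\int\lambda^2(1-\lambda/\nu)^2\,dw}{\int\lambda(1-\lambda/\nu)^2\,dw}. \tag{4.1}$$

Let $p_w$ be the polynomial (2.1) with these roots, and put

$$Q(w)=\int p_w^2\,dw,\qquad Tw=\frac{p_w^2\,w}{Q(w)}. \tag{4.2}$$

Both $\nu$ and $\mu$ lie strictly between the extreme points of the support of $w$. Hence $Q(w)>0$, the measure $Tw$ is nondegenerate, and $p_w(1)$ and $p_w(\kappa)$ are positive.

The spectral measure of a vector $g\ne0$ gives each eigenvalue of $A$ the squared norm of the projection of $g/\|g\|_2$ onto its eigenspace. If $g_2$ has a nondegenerate spectral measure $w$, then $g_{2j+2}$ has the spectral measure $T^jw$, and

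$$\frac{\|g_{2j+2}\|_2^2}{\|g_2\|_2^2}=\Pi_j(w):=\prod_{i=0}^{j-1}Q(T^iw). \tag{4.3}$$

For a closed set $\Lambda$ with $\{1,\kappa\}\subset\Lambda\subset[1,\kappa]$, define

$$h(\Lambda)=\limsup_{j\to\infty}\frac1j\log\sup_w\Pi_j(w), \tag{4.4}$$

where the supremum is over the nondegenerate measures on $\Lambda$. Our first lemma reduces the estimation of $h(\Lambda)$ to that of the values of $p_w$. Its proof adapts the ergodic argument of [10, 11].

**Lemma 4.1** *If $h(\Lambda)>-\infty$, there exist a closed set $S$ with $\{1,\kappa\}\subset S\subset\Lambda$ and a probability distribution $P$ on the nondegenerate measures on $S$ such that*

$$\int\log p_w(\lambda)^2\,dP(w)\ge h(\Lambda)\quad\textit{for all }\lambda\in S. \tag{4.5}$$

**Proof** Let $X$ be the space of probability measures on $\Lambda$ with the weak topology. It is compact and metrizable. The nondegenerate measures are those with positive variance. They form an open set $X_0$, on which $Q$ and $T$ are continuous. On point masses, put $Q(w)=0$ and $Tw=w$. Since $Q(w)\le\kappa^2\int(\lambda-\nu)^2dw$, the function $Q$ is continuous on $X$. So $\log Q$ is upper semicontinuous and bounded above.

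Write $h=h(\Lambda)$. Along a subsequence of indices $j$, choose $w_j\in X_0$ such that $j^{-1}\log\Pi_j(w_j)\to h$ and the distributions

$$P_j=\frac1j\sum_{i=0}^{j-1}\delta_{T^iw_j}$$

converge weakly to some $P$. Upper semicontinuity gives

$$\int\log Q\,dP\ge h. \tag{4.6}$$

In particular, $P(X_0)=1$, and so $T$ is continuous $P$-almost everywhere. For each continuous function $\phi$ on $X$, we can then pass to the limit in

$$\Big|\int(\phi\circ T-\phi)\,dP_j\Big|\le\frac{2\max|\phi|}j.$$

This shows that $P$ is $T$-invariant. By the ergodic decomposition theorem (see [5]), $P$ is an average of ergodic invariant distributions. At least one of them satisfies (4.6), and we replace $P$ by it.

Let $S_0\subset\Lambda$ be the support of the mean measure $\int w\,dP(w)$. Then $w(S_0)=1$ for $P$-almost every $w$. Fix $\lambda\in S_0$ and $\varepsilon>0$. Put $J=(\lambda-\varepsilon,\lambda+\varepsilon)$ and $\phi_\varepsilon(w)=\log\sup_Jp_w^2$, which is a bounded function on $X_0$. By (4.2),

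$$(T^jw)(J)\le\exp\sum_{i=0}^{j-1}\big(\phi_\varepsilon-\log Q\big)(T^iw). \tag{4.7}$$

Since $\lambda\in S_0$, the set $\{w:w(J)>\eta\}$ has positive probability for some $\eta>0$. By Birkhoff's ergodic theorem, the time averages of an integrable function converge almost everywhere to its integral. Applied to the indicator of this set, the theorem shows that the left side of (4.7) exceeds $\eta$ infinitely often, for almost every $w$. Applied to the sum in (4.7), it then gives

$$\int\phi_\varepsilon\,dP\ge\int\log Q\,dP\ge h.$$

Letting $\varepsilon\downarrow0$, we obtain (4.5) on $S_0$ by monotone convergence.

For almost every $w$, both roots of $p_w$ lie between $\min S_0$ and $\max S_0$. Hence $p_w(1)\ge p_w(\min S_0)>0$ and $p_w(\kappa)\ge p_w(\max S_0)>0$. Therefore (4.5) holds on $S=S_0\cup\{1,\kappa\}$. $\square$

We will bound a weighted geometric mean of $|p_w|$ at three points of $S$. Denote

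$$m=\frac{4\kappa}{\kappa+1},\qquad N=\kappa+m+1=\frac{\kappa^2+6\kappa+1}{\kappa+1}. \tag{4.8}$$

The next lemma covers the situation of Theorem 2.1, in which the middle point lies between the roots.

**Lemma 4.2** *Let $p$ be given by (2.1) with $\mu,\nu\in(1,\kappa)$, and let $a$ belong to the closed interval with endpoints $\mu$ and $\nu$. Then*

$$p(1)^\kappa\,|p(a)|^m\,p(\kappa)\le c_*^{2N}. \tag{4.9}$$

*The inequality is strict if $a\ne(\kappa+1)/2$.*

**Proof** Let $v=(\mu+\nu)/2$ and $M=-p(v)$. Then $M\ge|p(a)|$ and $p(\lambda)+M=(\lambda-v)^2/(\mu\nu)$. The identity $(\kappa-1)v=\kappa(v-1)+(\kappa-v)$ can therefore be written as

$$(\kappa-1)\sqrt{1+M}=\kappa\sqrt{p(1)+M}+\sqrt{p(\kappa)+M}.$$

Squaring it and using the Cauchy–Schwarz inequality, we get

$$\begin{aligned}(\kappa-1)^2&=\kappa^2p(1)+p(\kappa)+2\kappa M+2\kappa\sqrt{(p(1)+M)(p(\kappa)+M)}\\&\ge\kappa^2p(1)+p(\kappa)+2\kappa\sqrt{p(1)p(\kappa)}+4\kappa M.\end{aligned}$$

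The four coefficients in the last line add up to $\kappa^2+6\kappa+1$. So the weighted arithmetic-geometric mean inequality gives

$$c_*^2\ge\big(p(1)^{\kappa^2+\kappa}\,M^{4\kappa}\,p(\kappa)^{\kappa+1}\big)^{1/(\kappa^2+6\kappa+1)},$$

which implies (4.9). Equality in (4.9) requires $p(1)=p(\kappa)$ and $|p(a)|=M$. These conditions mean that $a=v=(\kappa+1)/2$. $\square$

The roots vary with $w$, whereas Lemma 4.1 requires one middle point for all $w$. The following lemma supplies such a point. It is the only place where the size of $\kappa$ matters.

**Lemma 4.3** *Suppose that $\kappa\ge64$, and let $S$ be a closed set with $\{1,\kappa\}\subset S\subset[1,\kappa]$. Then there exist $a\in S$ and $\omega\in(0,N-1)$ such that*

$$p_w(1)^{N-1-\omega}\,|p_w(a)|^\omega\,p_w(\kappa)\le c_*^{2N} \tag{4.10}$$

*for every nondegenerate measure $w$ on $S$. The inequality is strict if $a\ne(\kappa+1)/2$.*

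**Proof** Let $K=\kappa-1\ge63$. Then

$$K+5.5\le N\le K+6,\qquad3.9\le m\le4.$$

We will use the elementary inequalities

$$\frac{2z}{2+z}\le\log(1+z)\le\frac z{\sqrt{1+z}},\qquad\log z\le\log z_0+\frac z{z_0}-1\qquad(z,z_0>0). \tag{4.11}$$

We call the last of them the tangent bound at $z_0$.

Write $a=1+K\xi$. To a root $\theta\in\{\mu,\nu\}$ we associate $\tau_\theta=K/(\theta-1)>1$, so that

$$1-\frac{1+Kz}\theta=\frac{1-z\tau_\theta}{1+\tau_\theta/K}\quad\text{for all }z.$$

The left side of (4.10) is then $\exp(-\Gamma(\tau_\mu)-\Gamma(\tau_\nu))$, where

$$\Gamma(\tau)=N\log(1+\tau/K)-\omega\log|1-\xi\tau|-\log(\tau-1) \tag{4.12}$$

and $\Gamma(1/\xi)=+\infty$. For the right side, (4.11) gives

$$-\log c_*^{2N}=N\log\Big(1+\frac8K+\frac8{K^2}\Big)\le2N\log\Big(1+\frac4K\Big)\le\frac{8(K+6)}{\sqrt{K(K+4)}}\le\frac{552}{\sqrt{4221}}<8.5.$$

Here we used that the fraction in $K$ is decreasing. Thus (4.10) holds strictly whenever

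$$\Gamma(\tau_\mu)+\Gamma(\tau_\nu)\ge8.5. \tag{4.13}$$

We record some estimates. By (4.11),

$$N\log(1+\tau/K)\ge\frac{(2K+11)\tau}{2K+\tau}\ge\tau\qquad(1<\tau\le11) \tag{4.14}$$

and

$$\beta\tau-\log(\tau-1)\ge\beta+1+\log\beta\qquad(\beta>0,\ \tau>1). \tag{4.15}$$

For $j=1$ and $j=5$, let

$$H_j(\tau)=N\log(1+\tau/K)-j\log(\tau-1).$$

These functions are increasing for $\tau\ge11$, because $N(\tau-1)\ge5(K+\tau)$ there. For $\tau\le11$, the inequality (4.14) and the tangent bound at $j$ give $H_j(\tau)\ge j+1-j\log j$. Hence

$$H_1(\tau)\ge2,\qquad H_5(\tau)\ge6-5\log5>-2.05\qquad(\tau>1). \tag{4.16}$$

We now distinguish two cases.

*Case I: $S$ meets the interval $[3,\,1+0.3K]$.* Take any $a$ in the intersection, so that $2/K\le\xi\le0.3$, and put $\omega=1.4/\xi$. Then $14/3\le\omega\le0.7K<N-1$. We show that $\Gamma(\tau)>4.25$ for all $\tau>1$, which implies (4.13).

(i) Suppose that $\xi\tau<1$. Then $-\omega\log(1-\xi\tau)\ge1.4\tau$. If $\tau\le11$, the inequalities (4.14) and (4.15) give

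$$\Gamma(\tau)\ge2.4\tau-\log(\tau-1)\ge3.4+\log2.4>4.27.$$

If $\tau>11$, then $\Gamma(\tau)\ge1.4\tau-(\tau-2)>6$.

(ii) Suppose that $\xi\tau>1$ and $\tau\le11$. The tangent bounds at $1.6$ and at $8$ give

$$\omega\log(\xi\tau-1)\le0.875\tau-1.15\,\omega,\qquad\log(\tau-1)\le0.125\tau+0.96.$$

By (4.14), we get $\Gamma(\tau)\ge1.15\,\omega-0.96>4.4$.

(iii) Suppose that $\xi\tau>1$ and $11\le\tau\le2K$. The tangent bounds at $3.5$ and at $10$ give

$$\omega\log(\xi\tau-1)\le0.4\tau,\qquad\log(\tau-1)\le0.1\tau+1.21.$$

Thus $\Gamma(\tau)\ge N\log(1+\tau/K)-\tau/2-1.21$. This lower bound is concave in $\tau$. It is at least $4.29$ at $\tau=11$, by (4.14), and also at $\tau=2K$, since $N\log3>K+5.5$. Hence $\Gamma(\tau)\ge4.29$.

(iv) Suppose that $s=\tau/K\ge2$. Then $\xi\tau\ge2s\ge4$. Since $(\log z)/z$ decreases for $z\ge4$,

$$\omega\log(\xi\tau-1)\le1.4\tau\,\frac{\log(\xi\tau)}{\xi\tau}\le0.7K\log(2s).$$

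The weighted arithmetic-geometric mean inequality gives $1+s\ge(1/0.3)^{0.3}(s/0.7)^{0.7}$, so that

$$\log(1+s)-0.7\log(2s)\ge-0.3\log0.3-0.7\log1.4>0.12.$$

Therefore

$$\Gamma(\tau)\ge0.12K+5.5\log(1+s)-\log(Ks)\ge(0.12K-\log K)+4.5\log3>4.9.$$

*Case II: $S$ does not meet $[3,\,1+0.3K]$.* Let $a$ be the smallest point of $S$ above this interval, and put $\omega=m$. Then $0.3<\xi\le1$, $a>18$, and

$$S\subset[1,3)\cup[a,\kappa]. \tag{4.17}$$

There are four possibilities for the roots of $p_w$.

(i) Suppose that $a$ lies between the roots or equals one of them. Since $N-1-m=\kappa$, the assertion follows from Lemma 4.2.

(ii) Suppose that both roots are greater than $a$. For each of them we have $0.3\tau<\xi\tau<1$, and in particular $\tau<11$. The tangent bound at $0.6$ gives $-\log(1-0.3\tau)\ge\tau/2-0.16$. By (4.14) and (4.15),

$$\Gamma(\tau)\ge\tau-3.9\log(1-0.3\tau)-\log(\tau-1)\ge2.95\tau-\log(\tau-1)-0.624>4.4.$$

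So (4.13) holds.

(iii) Suppose that both roots are less than $a$, and $\nu<3$. For each root we have $0<\xi\tau-1\le\tau-1$. Hence $\Gamma(\tau)>0$ if $\tau<2$, and $\Gamma(\tau)\ge H_5(\tau)$ if $\tau\ge2$. By (4.16), it follows that $\Gamma(\tau_\mu)>-2.05$. Since $\tau_\nu>K/2>11$, we also have

$$\Gamma(\tau_\nu)\ge H_5(K/2)\ge(K+5.5)\log1.5-5\log(K/2-1).$$

The right side increases for $K\ge63$ and exceeds $10.6$ at $K=63$. Again (4.13) holds.

(iv) Suppose that both roots are less than $a$, and $\nu\ge3$. Here we use the alternation of the two rules. The definitions (4.1) say that

$$\int\Big(1-\frac\lambda\nu\Big)dw=0,\qquad\int\Big(1-\frac\lambda\nu\Big)\lambda\,p_w(\lambda)\,dw=0. \tag{4.18}$$

By the first relation, the restrictions of the measure $|1-\lambda/\nu|\,w$ to $\{\lambda<\nu\}$ and to $\{\lambda>\nu\}$ have the same positive mass. By the second, the function $\lambda p_w(\lambda)$ has the same mean with respect to both restrictions.

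By (4.17), the first restriction is carried by $[1,3)$. At a point $\lambda$ of this interval, either $p_w(\lambda)\le0$, or $\lambda$ is below both roots and $p_w(\lambda)\le p_w(1)$. So $\lambda p_w(\lambda)\le3p_w(1)$ there. The second restriction is carried by $[a,\kappa]$, where $\lambda p_w(\lambda)\ge a\,p_w(a)>0$. Comparing the two means, we obtain

$$0<p_w(a)\le\frac3a\,p_w(1)\le\frac16\,p_w(1). \tag{4.19}$$

The left side of (4.10) is therefore at most $6^{-m}p_w(1)^{N-1}p_w(\kappa)$. With (4.16), this gives

$$\Gamma(\tau_\mu)+\Gamma(\tau_\nu)\ge m\log6+H_1(\tau_\mu)+H_1(\tau_\nu)\ge3.9\log6+4>8.5.$$

This is (4.13), and the proof is complete. $\square$

We can now prove the main result.

**Theorem 4.4** *Suppose that $\kappa\ge64$, and let $c_*$ be given by (1.8). For every $\varepsilon>0$ there is a constant $C$, depending only on $\kappa$ and $\varepsilon$, such that the AM method satisfies*

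$$\|x_k-x^*\|_A\le C\,(c_*+\varepsilon)^k\,\|x_1-x^*\|_A\quad\textit{for all }k\ge1, \tag{4.20}$$

*for every problem (1.1) with condition number $\kappa$, in any dimension and from any starting point. In particular, $R(A)\le c_*$. Further, $R(A)=c_*$ if and only if the midpoint of the extreme eigenvalues of $A$ is an eigenvalue of $A$.*

**Proof** Let $\Lambda$ be a closed set with $\{1,\kappa\}\subset\Lambda\subset[1,\kappa]$. We claim that

$$h(\Lambda)\le4\log c_*,\quad\text{with strict inequality if }(\kappa+1)/2\notin\Lambda. \tag{4.21}$$

We may assume that $h(\Lambda)>-\infty$. Take $S$ and $P$ from Lemma 4.1, and then $a$ and $\omega$ from Lemma 4.3. The integrals in (4.5) are finite, since their integrands are bounded above. Adding the inequalities (4.5) at $1$, $a$ and $\kappa$ with the weights $N-1-\omega$, $\omega$ and $1$, we obtain

$$Nh(\Lambda)\le2\int\log\Big(p_w(1)^{N-1-\omega}\,|p_w(a)|^\omega\,p_w(\kappa)\Big)dP(w)\le4N\log c_*.$$

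If $(\kappa+1)/2\notin\Lambda$, then $a\ne(\kappa+1)/2$, and the last inequality is strict. This proves (4.21).

Take $\Lambda=[1,\kappa]$. Since $Q$ is bounded, (4.4) and (4.21) give a constant $C_1=C_1(\kappa,\varepsilon)$ such that

$$\Pi_j(w)\le C_1^2(c_*+\varepsilon)^{4j}$$

for all $j\ge0$ and all nondegenerate $w$. By (4.3),

$$\|g_{2j+2}\|_2\le C_1(c_*+\varepsilon)^{2j}\|g_2\|_2.$$

This also holds if $g_2$ is zero or an eigenvector, since then $g_3=0$. For every $k$ we have $\|g_{k+1}\|_2\le\kappa\|g_k\|_2$ and $\kappa^{-1/2}\|g_k\|_2\le\|x_k-x^*\|_A\le\|g_k\|_2$. Hence (4.20) follows.

Now take $\Lambda$ to be the spectrum of $A$. The same relations give $R(A)\le\exp(h(\Lambda)/4)$. If $(\kappa+1)/2$ is not an eigenvalue, then $R(A)<c_*$ by (4.21). If it is an eigenvalue, Theorem 2.1 with $a=(\kappa+1)/2$ gives $R(A)\ge\sqrt{\rho_a}=c_*$. $\square$

For every $n\ge3$, there are matrices of order $n$ and condition number $\kappa$ that have the midpoint as an eigenvalue. Therefore, for $\kappa\ge64$, the number $c_*$ in (4.20) cannot be reduced in any dimension greater than two.

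## 5. Conclusions and discussions

We have shown that alternating the minimal gradient and SD stepsizes gives a better worst-case rate than using either of them alone. For every strictly convex quadratic with $\kappa>1$, the two-step factor of the AM method is at most $c^2/\sqrt{1+c^2-c^4}$. For $\kappa\ge64$ and $n\ge3$, its worst-case R-linear factor is exactly $c_*=c/\sqrt{2-c^2}$.

The number $c_*^2$ is the Chebyshev bound of degree two. In this range, the AM method thus has the same worst-case asymptotic factor as the best fixed cycle of two stepsizes for the spectral interval, although it uses no knowledge of the extreme eigenvalues. On the other hand, Theorem 2.1 shows that its worst-case iteration count still grows linearly with $\kappa$.

Some questions remain. For $1<\kappa<64$ and $n\ge3$, we have proved only that the worst-case factor lies between $c_*$ and $c\,(1+c^2-c^4)^{-1/4}$. The threshold 64 comes from the estimates in Lemma 4.3, and we conjecture that $c_*$ is the exact value for all $\kappa>1$. The constant in (4.20) is obtained by compactness and is not explicit. Finally, our comparisons concern the worst starting point of each method. They do not determine the rate from a typical starting point, which the experiments in [4] suggest may be considerably better.
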